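# A short derivation of the firing rate estimators based on instantaneous interspike intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing rate of a neuron at a given time can be estimated from the interspike intervals that contain this time in repeated trials. Kostal and Kovacova (2025) obtained closed-form estimators of this kind for the Poisson neuron, for gamma-distributed intervals and for the Poisson neuron with a refractory period. We give a simpler proof of their results under the same assumptions: independent trials, equilibrium renewal firing, and known shape parameter and refractory period. A single likelihood equation covers all three models. When there is no refractory period, the bias and the mean square error follow by integrating the normalization of the likelihood twice with respect to the firing rate. No sampling distribution is needed for this, and the distribution itself follows from a change of scale. As a supplement, we give the exact density of the maximum likelihood estimator for a known positive refractory period and verify its asymptotic efficiency.

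**Keywords:** Spike train; Firing rate; Estimator; Length-biased sampling

## 1. Introduction

The firing rate has been a basic descriptor of neuronal activity since Adrian (1928). It is usually obtained by counting spikes in a time window, whose width the experimenter has to choose. Reciprocal interspike intervals (ISIs) require no such choice, but their mean exceeds the firing rate unless the firing is perfectly regular (Lansky et al., 2004). The discrepancy disappears if one uses the *instantaneous* ISI, i.e., the interval containing a time fixed independently of the spike train (Kostal et al., 2018).

Kostal and Kovacova (2025), hereafter KK, used this fact to construct maximum likelihood (ML) estimators of the firing rate. Their main results are the three formulas in their Eqs. (42), (49) and (55), together with the exact statistics of the first two. For the Poisson and gamma models they identify the distribution of one observation, apply the invariance property of ML estimators, use the summation property of gamma variables, and take the moments of the resulting inverted gamma distribution. The Fisher information is quoted from earlier work, and the refractory model is treated separately.

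The shortest alternative known to us is the textbook treatment of a gamma rate parameter (Lehmann and Casella, 1998; see Papadatos, 2022; Vila and Nakano, 2025, for recent accounts). It also begins with the distribution of the sum of the observations, which is established by convolution or by the uniqueness of transforms, and then evaluates gamma integrals.

Here we show that these steps can be omitted. In the proof given below: i) one likelihood equation yields all three ML estimators, ii) the Poisson and gamma moments require only the integral of a power function, and iii) neither the summation property nor the uniqueness of transforms is used, even for the exact distribution in these two models. The ingredients are classical. In particular, step ii) is the device of Cressie et al. (1981), who obtain negative moments by integrating the moment-generating function. We apply it directly to the normalization of the likelihood, so that no generating function has to be computed.

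Section 2 describes the model and states the result, Sections 3.1–3.4 prove it, and Section 3.5 contains the supplement on the refractory period. Equation numbers of KK are written as, e.g., (KK49).

## 2. Methods

### 2.1. Instantaneous interspike intervals

Consider an equilibrium renewal spike train whose ISIs have the probability density function (pdf) $f_Y$ and mean $1/\lambda$, where $\lambda$ is the firing rate. The ISI containing a fixed time has the length-biased pdf (Cox and Lewis, 1966)

$$
f_Z(z;\lambda)=\lambda z f_Y(z;\lambda). \tag{1}
$$

As in KK, Eq. (1) is the sampling model. From $n$ independent trials we obtain the intervals $z_1,\dots,z_n$, or equivalently the instantaneous rates $x_i=1/z_i$. The change of variables does not involve $\lambda$, so it affects neither the ML estimator nor the Fisher information. We write

$$
V=\sum_{i=1}^n z_i=\sum_{i=1}^n\frac1{x_i},\qquad \mu=\frac Vn .
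$$

### 2.2. Renewal ISI models

Let $c>0$ and $\tau\ge0$ be known, and put $k=1/c$. Each ISI consists of the refractory period $\tau$ and a gamma-distributed remainder with shape $k$ and mean $1/\lambda-\tau$:

$$
f_Y(y;\lambda)=\frac{(ka)^k}{\Gamma(k)}(y-\tau)^{k-1}e^{-ka(y-\tau)},\quad y>\tau,\qquad a=\frac{\lambda}{1-\lambda\tau}. \tag{2}
$$

Here $0<\lambda<1/\tau$, with $1/0=\infty$, so $a$ ranges over $(0,\infty)$. The three models of KK are special cases:

- the Poisson neuron: $c=1$, $\tau=0$;
- gamma ISIs with coefficient of variation $C_V$: $c=C_V^2$, $\tau=0$;
- the Poisson neuron with a refractory period: $c=1$, $\tau>0$.

### 2.3. Likelihood and Fisher information

By Eqs. (1) and (2), the joint pdf of the sample on $(\tau,\infty)^n$ is

$$
p(z;\lambda)=\lambda^n a^{nk}e^{-aS}h(z),\qquad S=nk(\mu-\tau), \tag{3}
$$

where $h(z)=\text{const}\cdot\prod_i z_i(z_i-\tau)^{k-1}$ does not depend on $\lambda$.

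For one observation let $U=\partial_\lambda\log p$. Differentiating $\int p\,dz=1$ twice gives the usual identities for the Fisher information $J$,

$$
E(U)=0,\qquad J(\lambda)=E(U^2)=-E(\partial_\lambda U). \tag{4}
$$

The differentiation is legitimate, since the derivatives of $p$ are bounded, locally in $\lambda$, by a multiple of the integrable function $e^{-\varepsilon S}h$ for some $\varepsilon>0$. An estimator is *asymptotically efficient* if its mean square error (MSE) satisfies $n\,\mathrm{MSE}\to1/J(\lambda)$ as $n\to\infty$.

### 2.4. The result to be proved

KK present their results as a sequence of formulas, which we collect in one statement. Put

$$
N=n(1+k)=\frac{n(1+c)}{c}.
$$

Always $N>1$. The condition $N>2$ holds for all $n\ge2$, and for $n=1$ exactly when $c<1$.

**Theorem** (Kostal and Kovacova, 2025). *Assume the model of Eqs. (1) and (2), with $c$ and $\tau$ known and $n\ge1$ independent trials.*

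*i) The likelihood has a unique maximum, at*

$$
\hat\lambda_{ML}=\frac{2(1+c)}{\mu+2c\tau+\sqrt{\mu^2+4c\tau(\mu-\tau)}}. \tag{5}
$$

*For $\tau=0$ this equals $n(1+c)/V$. For $c=1$ and $\tau>0$ it equals*

$$
\hat\lambda_{ML}=\frac{\mu+2\tau-\sqrt{\mu^2+4\mu\tau-4\tau^2}}{2\tau^2}. \tag{6}
$$

*In the remaining parts let $\tau=0$.*

*ii) It holds that $E(\hat\lambda_{ML})=N\lambda/(N-1)$, while*

$$
\hat\lambda_{MLU}=\frac{(n-1)c+n}{V} \tag{7}
$$

*is unbiased. If $N>2$, then*

$$
\mathrm{MSE}(\hat\lambda_{MLU})=\frac{\lambda^2}{N-2}=\frac{c\lambda^2}{(n-2)c+n}
<\frac{(N+2)\lambda^2}{(N-1)(N-2)}=\mathrm{MSE}(\hat\lambda_{ML}). \tag{8}
$$

*Furthermore $J(\lambda)=(1+c)/(c\lambda^2)$, and both estimators are asymptotically efficient.*

*iii) The Poisson estimator $(2n-1)/V$, applied to data with arbitrary $c$, has mean $\lambda(2n-1)/[(n-1)c+n]$. As $n\to\infty$, its variance tends to zero and its bias to $\lambda(1-c)/(1+c)$.*

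*iv) The three estimators in ii) and iii) have the form $b/S$, with $b=N$, $N-1$ and $(2n-1)/c$, respectively. The pdf of $b/S$ is*

$$
\frac{(b\lambda)^N}{\Gamma(N)}\,u^{-N-1}e^{-b\lambda/u},\qquad u>0. \tag{9}
$$

Eq. (7) is (KK49), its case $c=1$ is (KK42), and Eq. (6) is (KK55). KK do not consider $c\ne1$ together with $\tau>0$; including this case costs nothing.

## 3. Results

### 3.1. Maximum likelihood estimation

Since $da/d\lambda=(1-\lambda\tau)^{-2}$, Eq. (3) gives

$$
\partial_\lambda\log p=\frac n\lambda+\frac{nk}{\lambda(1-\lambda\tau)}-\frac{nk(\mu-\tau)}{(1-\lambda\tau)^2}
=\frac{n\left[1+c(1-\lambda\tau)^2-\lambda\mu\right]}{c\lambda(1-\lambda\tau)^2}. \tag{10}
$$

On $(0,1/\tau)$ the bracket decreases strictly from $1+c$ to $1-\mu/\tau<0$, or to $-\infty$ if $\tau=0$. The likelihood therefore has a unique maximum, at the smallest positive root of

$$
c\tau^2\lambda^2-(\mu+2c\tau)\lambda+1+c=0 .
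$$

This root is Eq. (5). For $c=1$ and $\tau>0$ the usual form of the quadratic formula gives Eq. (6). Part i) is proved.

### 3.2. Poisson neuron and gamma distribution of ISIs

Let $\tau=0$. Then $S=V/c$ and $p=\lambda^Ne^{-\lambda S}h$. The total probability is one, hence

$$
\int e^{-\lambda S}h\,dz=\lambda^{-N}\qquad\text{for all }\lambda>0. \tag{11}
$$

Integrate both sides with respect to the firing rate, from $\lambda$ to $\infty$, and then do so again. The integrands are positive, so the order of integration may be exchanged, and each step divides the integrand on the left by $S$:

$$
\int\frac{e^{-\lambda S}}{S}\,h\,dz=\frac{\lambda^{1-N}}{N-1},\qquad
\int\frac{e^{-\lambda S}}{S^2}\,h\,dz=\frac{\lambda^{2-N}}{(N-1)(N-2)} .
$$

The second formula requires $N>2$; otherwise the integral is infinite. After multiplication by $\lambda^N$, the left-hand sides are $E(1/S)$ and $E(1/S^2)$. Thus, for any constant $b$,

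$$
E\!\left(\frac bS\right)=\frac{b\lambda}{N-1},\qquad
\mathrm{Var}\!\left(\frac bS\right)=\frac{1}{N-2}\left(\frac{b\lambda}{N-1}\right)^2\quad(N>2). \tag{12}
$$

The choice $b=N-1$ gives $\hat\lambda_{MLU}$, because $c(N-1)=(n-1)c+n$. It is unbiased, with variance $\lambda^2/(N-2)$. The choice $b=N$ gives $\hat\lambda_{ML}$, with mean $N\lambda/(N-1)$ and

$$
\mathrm{MSE}(\hat\lambda_{ML})=\frac{\lambda^2}{(N-1)^2}\left(\frac{N^2}{N-2}+1\right)=\frac{(N+2)\lambda^2}{(N-1)(N-2)} .
$$

This establishes Eq. (8). Finally, $-\partial_\lambda^2\log p=N/\lambda^2$ is not random. Taking $n=1$ in Eq. (4) gives $J(\lambda)=(1+c)/(c\lambda^2)$, so $nJ(\lambda)=N/\lambda^2$ for every $n$. Both errors in Eq. (8) are asymptotic to $\lambda^2/N$, which proves part ii).

### 3.3. Mismatched estimation

Put $b=(2n-1)/c$ in Eq. (12). The mean is $\lambda(2n-1)/[(n-1)c+n]$ and tends to $2\lambda/(1+c)$, so the bias tends to $\lambda(1-c)/(1+c)$. The variance is the squared mean divided by $N-2$, and so tends to zero. This is part iii).

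### 3.4. Distribution of the estimators

For $\tau=0$ the function $h$ is homogeneous of degree $nk$, and $S$ is linear. Rescaling all $n$ variables by $s>0$ gives

$$
\int_{S\le s}h\,dz=s^{nk+n}\int_{S\le1}h\,dz=\text{const}\cdot s^N .
$$

Thus $S$ maps the measure $h\,dz$ to a multiple of $s^{N-1}ds$. The remaining factor $\lambda^Ne^{-\lambda S}$ of $p$ depends on the sample only through $S$, so the pdf of $S$ is proportional to $s^{N-1}e^{-\lambda s}$. Normalizing and substituting $s=b/u$ yields Eq. (9). This proves part iv) and completes the proof of the theorem. ∎

For the mismatched estimator, the scale parameter in Eq. (9) is $(2n-1)\lambda/c$. This is the value that agrees with (KK52); the scale printed just before that equation belongs to $\hat\lambda_{ML}$.

### 3.5. Neuron with a refractory period

This section is not needed for the theorem. For $\tau>0$, KK leave the pdf of the ML estimator undetermined and refer to general theory for its efficiency. We obtain both directly, for any known $c>0$ and $\tau>0$. Let

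$$
q=1-\lambda\tau,\qquad g(u)=\frac{1+c(1-u\tau)^2}{u}=\frac{1+c}{u}-2c\tau+c\tau^2u .
$$

The function $g$ is a decreasing bijection of $(0,1/\tau)$ onto $(\tau,\infty)$, and $g(\hat\lambda_{ML})=\mu$ by Eq. (10).

*Distribution.* Since $1/\lambda=\tau+1/a$, the normalization of Eq. (3) reads $\int e^{-aS}h\,dz=(\tau+1/a)^na^{-nk}$ for all $a>0$. Replacing $a$ by $a+t$, and using $\lambda/a=q$, we find for $t\ge0$

$$
E(e^{-tS})=\left(1-q+\frac{qa}{a+t}\right)^n\left(\frac a{a+t}\right)^{nk}
=\sum_{j=0}^n\binom nj(1-q)^jq^{n-j}\left(\frac a{a+t}\right)^{N-j}.
$$

A probability distribution on $[0,\infty)$ is determined by its Laplace transform (Feller, 1971, Section XIII.1). Hence $S$ has the pdf

$$
f_S(s)=\sum_{j=0}^n\binom nj(1-q)^jq^{n-j}\,\frac{a^{N-j}s^{N-j-1}e^{-as}}{\Gamma(N-j)},\qquad s>0 .
$$

As $S=nk[g(\hat\lambda_{ML})-\tau]$, the pdf of $\hat\lambda_{ML}$ is

$$
nk\left(\frac{1+c}{u^2}-c\tau^2\right)f_S\big(nk[g(u)-\tau]\big),\qquad 0<u<1/\tau. \tag{13}
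$$

*Efficiency.* For one observation, Eq. (10) gives $U=[g(\lambda)-Z]/(cq^2)$. With $D=-g'(\lambda)=(1+c)/\lambda^2-c\tau^2$, Eq. (4) yields

$$
E(Z)=g(\lambda),\qquad J(\lambda)=\frac{D}{cq^2},\qquad \mathrm{Var}(Z)=cq^2D .
$$

By the definition of $g$,

$$
g(\lambda)-\mu=(\hat\lambda_{ML}-\lambda)D_n,\qquad D_n=\frac{1+c}{\lambda\hat\lambda_{ML}}-c\tau^2 .
$$

Here $D_n>\tau^2$, because both rates are below $1/\tau$. The strong law of large numbers gives $\hat\lambda_{ML}\to\lambda$ almost surely, so $D_n^{-2}\to D^{-2}$ in mean square by bounded convergence.

The variables $W_n=n[\mu-g(\lambda)]^2$ have mean $\mathrm{Var}(Z)$. Their second moments are bounded, since $E(Z^4)<\infty$. By the Cauchy–Schwarz inequality, $E[W_n(D_n^{-2}-D^{-2})]\to0$, and therefore

$$
n\,\mathrm{MSE}(\hat\lambda_{ML})=E(W_nD_n^{-2})\longrightarrow\frac{\mathrm{Var}(Z)}{D^2}=\frac1{J(\lambda)}
=\frac{c\lambda^2(1-\lambda\tau)^2}{1+c-c\lambda^2\tau^2}. \tag{14}
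$$

## 4. Discussion and conclusions

The theorem rests on the sign of Eq. (10), two integrations of Eq. (11), and one rescaling. The original derivation is itself elementary, and the gain here lies in the steps that are no longer required. Four remarks are in order.

i) The means and mean square errors in the theorem are obtained without the distribution of $V$ and without evaluating a gamma integral. The unbiased, ML and mismatched estimators are three values of one constant in Eq. (12).

ii) The bias correction in Eq. (7) has a simple origin. The ML estimator $N/S$ comes from differentiating $\lambda^{-N}$, and the unbiased estimator $(N-1)/S$ from integrating it. The rescaling in Section 3.4 is the familiar argument by which the chi-squared pdf is deduced from the volume of a ball.

iii) The calculation in Section 3.1 extends that of (KK54), and also shows that the chosen root is the unique global maximum. The refractory model has a counterpart in lifetime analysis: for $\tau>0$ the variable $(Z-\tau)/\tau$ has the weighted Lindley distribution (Ghitany et al., 2011), which is the Lindley distribution when $c=1$. Quadratic likelihood equations for these families are known (Ghitany et al., 2008, 2011), as is the representation of Lindley sums by gamma mixtures (Al-Mutairi et al., 2013). Eq. (13) carries this representation over to firing rate estimation.

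iv) All statements assume Eq. (1), independent trials, and known $c$ and $\tau$. They do not cover an estimated refractory period or a time-varying firing rate, which KK examine by simulation. The moment estimator, which KK discuss for comparison, is not revisited here.
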